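# Regret Analysis of Online LQR Control across Time Scales: A Conservation Law and an Optimal Forecast

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online linear quadratic regulator (LQR) control with cost matrices that are revealed as time passes. Under persistent disturbances, the worst-case dynamic regret is linear in the horizon, whatever the speed of the plant. We show that a single cost signal cannot be hard at many speeds. We insert a parameter-free forecast into the prediction-and-tracking controller of Chen, Molloy, Summers and Shames. The area under the resulting curve of regret against log-bandwidth is at most a constant times the energy of the cost fluctuations. This holds for every bounded measurable signal, with no preview and no limit on its rate of variation. Hence the regret per unit time is below $\eta$ at all but $O(1/\eta)$ octaves of bandwidth. We compute the area exactly to leading order in the amplitude of the fluctuations, and prove that no causal policy has a smaller constant. The same forecast is optimal for every plant and every preview length. We also prove area bounds for time-varying dynamics, including some that no causal controller can stabilize in the worst case, and for nonlinear diffusions with input constraints.

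## 1. Introduction

The weights in a control objective often follow prices or operating conditions that are not known in advance. The same signal may be faced by an electrical loop that settles in milliseconds and by a thermal loop that settles in hours. To compare such plants, we work in continuous time and consider

$$dx=\omega\,(A(t)x+B(t)u)\,dt+\sqrt{\omega}\,dw, \tag{1}$$

where $x\in\mathbb R^n$, $u\in\mathbb R^m$, and $w$ is a Brownian motion with covariance $\Sigma\succeq0$. We call $\omega>0$ the *bandwidth*. It sets the speed of the plant relative to the data $(A,B,Q,R)(t)$. The cost is

$$J_T=\mathbb E\left[\int_0^T\big(x^{\mathsf T}Q(t)x+u^{\mathsf T}R(t)u\big)\,dt+\omega^{-1}x(T)^{\mathsf T}P_0\,x(T)\right]. \tag{2}$$

Outside $[0,T]$ the data are set to known nominal values $(A_0,B_0,Q_0,R_0)$, and $P_0$ is the stabilizing solution of the corresponding algebraic Riccati equation.

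At time $t$, a policy knows $\omega$, the past states, and the data up to time $t+W/\omega$. Thus $W\ge0$ is the preview length in the time units of the plant. Let $J_T^*$ be the least cost of a policy that knows all the data in advance, but not the future disturbances. The dynamic regret is

$$\mathrm{Regret}_T(\omega):=J_T-J_T^*. \tag{3}$$

We hold the data fixed, vary the bandwidth, and study

$$\mathrm{Area}_T:=\int_0^\infty \mathrm{Regret}_T(\omega)\,\frac{d\omega}{\omega}. \tag{4}$$

### 1.1. Related Works

Zhang et al. (2021) analyze model predictive control with a terminal cost built from upper bounds on the cost matrices. Chen et al. (2023) remove the need to know these bounds. They extend the last revealed cost matrices into the future, plan a trajectory from the initial state, and track it. Under disturbances, their analysis gives regret $O(T\gamma^{2W})$, with $\gamma<1$, against the discrete-time analogue of our comparator. They suggest time-varying dynamics and constrained nonlinear dynamics as further problems.

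Bounds that are linear in $T$ and exponentially small in $W$ are also known for time-varying and some nonlinear systems, provided the preview is long enough (Lin et al., 2021, 2022; Pai et al., 2026). Other bounds depend on a path length or a total variation (Li et al., 2019; Baby and Wang, 2022). These results do not give small regret when the preview is short and the relevant variation is large. For known costs and adversarial disturbances, Goel and Hassibi (2021) and Sabag et al. (2022) derive optimal worst-case policies for a single plant.

Stability under time variation is classically obtained when the variation is slow (Desoer, 1969) or fast (Aeyels and Peuteman, 1999). Qu et al. (2021) obtain online stabilization under a feasibility condition or with predictions.

Several ideas used here come from elsewhere. Constraints on performance integrated over frequency go back to Bode (1945). Guarantees for every input and most values of a system parameter appear in the loose competitiveness of Young (1994). Drucker (2013) and Qiao and Valiant (2019) show that averages of an arbitrary bounded sequence are predictable at most scales. Our Lemma 1 is a square-function estimate of Littlewood–Paley type (Stein, 1970). Our forecast is the limit, as the Hurst index tends to one, of the predictor of fractional Gaussian noise (Gripenberg and Norros, 1996). To our knowledge, the quantity (4) has not been studied in online control.

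### 1.2. Contributions

This paper establishes:

- a bound on (4) by the energy of the cost fluctuations, for every cost signal and with a policy that does not use bounds on the costs;
- the exact value of the best constant for small fluctuations, attained by one forecast for all plants and preview lengths;
- near-optimality and state decay at all but boundedly many octaves when the dynamics also vary; and
- an area bound for input-constrained nonlinear diffusions, with a constant independent of the size of the cost signal.

**Outline.** Section 2 states the assumptions and the problem. Section 3 presents the policy and the results. Section 4 works out two examples, and Section 5 concludes. The proofs are in the appendices.

## 2. Problem Formulation

Collect the data in the signal $\Theta:=(A,S,Q)$, where $S:=BR^{-1}B^{\mathsf T}$, and let $\Theta_0$ be its nominal value. Triples carry the Frobenius norm. For any signal $\Xi=(A,S,Q)$, let $P_\Xi$ be the minimal positive semidefinite solution of

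$$-\omega^{-1}\dot P=A^{\mathsf T}P+PA-PSP+Q. \tag{5}$$

It is the increasing limit of the solutions with zero terminal value as the terminal time tends to infinity.

**Assumption 1.** *The signal $\Theta$ is measurable and takes values in a compact convex set $\mathcal C$ on which $S\succeq0$ and $Q\succeq qI\succ0$. There is an $M$ such that $P_\Xi(t)\preceq MI$ for all $t$ and all measurable $\mathcal C$-valued signals $\Xi$.*

This asks for stabilizability only when the future is known. It does not depend on $\omega$. We put $\alpha:=q/(2M)$.

**Assumption 2.** *The pair $(A,B)$ is constant and stabilizable, and $B$ has full column rank. The cost matrices are measurable and, including their nominal values, satisfy*

$$0\prec Q_{min}\preceq Q(t)\preceq Q_{max},\qquad 0\prec R_{min}\preceq R(t)\preceq R_{max}.$$

This is the setting of Chen et al. (2023) in continuous time. It implies Assumption 1, with $\mathcal C$ the set of triples allowed by these bounds and $M$ the norm of the Riccati solution for $(Q_{max},R_{max})$. Under Assumption 2, let $K_0:=-R_0^{-1}B^{\mathsf T}P_0$ and $F_0:=A+BK_0$. The plant starts in its nominal steady state: $x(0)$ is independent of $w$, with mean zero and covariance $X_0$, where $F_0X_0+X_0F_0^{\mathsf T}+\Sigma=0$.

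Inputs are progressively measurable and square integrable, and policies depend measurably on $\omega$. Write $P^*:=P_\Theta$ and $K^*:=-R^{-1}B^{\mathsf T}P^*$. Since $P^*(T)=P_0$, completing the square gives

$$\mathrm{Regret}_T(\omega)=\mathbb E\int_0^T\|R^{1/2}(u-K^*x)\|^2\,dt. \tag{6}$$

Let $\Delta:=\Theta-\Theta_0$, with unitary Fourier transform $\widetilde\Delta$. Define

$$\mathcal E:=\int_0^T\|\Delta(t)\|^2dt,\qquad \mathcal N(\omega):=\int_{\mathbb R}\min\Big\{\frac{|\nu|}{\omega},\frac{\omega}{|\nu|}\Big\}\|\widetilde\Delta(\nu)\|^2d\nu. \tag{7}$$

Thus $\mathcal N(\omega)$ measures the part of the energy $\mathcal E$ at frequencies near $\omega$. By the theorems of Plancherel and Tonelli,

$$\mathcal N(\omega)\le\mathcal E,\qquad \int_0^\infty\mathcal N(\omega)\,\frac{d\omega}{\omega}=2\mathcal E. \tag{8}$$

**Problem 1.** *Design a policy that uses neither $\mathcal C$ nor $T$, and*

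- *a) under Assumption 2, bound $\mathrm{Area}_T$ by a multiple of $\mathcal E$ and find the best multiple;*
- *b) establish corresponding bounds for time-varying dynamics and for constrained nonlinear dynamics.*

Below, $C$ and $c$ denote positive constants that may change from line to line. They depend only on $\Sigma$ and the fixed quantities in the assumptions, and never on $T$, $W$, $\omega$ or the signal. The *logarithmic measure* of a set of bandwidths is its measure under $d\omega/\omega$.

## 3. Approach and Regret Analysis

We keep the two steps of Chen et al. (2023), change the forecast, and specify the tracking gain.

**Prediction.** At time $t$, put $\tau:=t+W/\omega$. Set $\Theta(r\mid\tau):=\Theta(r)$ for $r\le\tau$, and

$$\Theta(\tau+s\mid\tau):=\frac2\pi\int_0^{\pi/2}\Theta(\tau-s\tan^2\varphi)\,d\varphi,\qquad s>0. \tag{9}$$

We call this the *arcsine forecast*, because $\sin^2\varphi$ has the arcsine law when $\varphi$ is uniform. It predicts $s$ time units ahead by averaging the past on the scale $s$, and its values lie in $\mathcal C$. Note that it averages $BR^{-1}B^{\mathsf T}$, not $R$.

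Let $P(\cdot\mid\tau)$ be the solution of (5) for this signal, and put $K(r\mid\tau):=-R(r)^{-1}B(r)^{\mathsf T}P(r\mid\tau)$ for $r\le\tau$.

**Prediction Tracking.** Under Assumption 2, recover the past disturbances from (1) and plan from the initial state:

$$d\xi(r)=\omega\big(A+BK(r\mid\tau)\big)\xi(r)\,dr+\sqrt\omega\,dw(r),\qquad \xi(0)=x(0),\quad 0\le r\le t. \tag{10}$$

With $\hat x(t):=\xi(t)$ and $\hat K(t):=K(t\mid\tau)$, apply

$$u(t)=K_0\big(x(t)-\hat x(t)\big)+\hat K(t)\hat x(t). \tag{11}$$

### 3.1. Regret Analysis for Time-varying Costs

**Theorem 1 (Main Result).** *Under Assumption 2, for all $T>0$, $W\ge0$ and $\omega>0$, the policy (11) satisfies*

$$\mathrm{Regret}_T(\omega)\le Ce^{-4\alpha W}\mathcal N(\omega),\qquad\text{and hence}\qquad \mathrm{Area}_T\le 2Ce^{-4\alpha W}\mathcal E. \tag{12}$$

*Proof.* See Appendix A.

**Remark 1.** Since $\mathcal E\le CT$, the first inequality contains a bound of the form $CT\gamma^{2W}$ at each bandwidth. The second says that this worst case is rare. Even for $W=0$, the set of bandwidths with $\mathrm{Regret}_T(\omega)>\eta T$ has logarithmic measure at most $C/\eta$.

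**Remark 2.** The bandwidths need not be hidden from the adversary. Consider any number of copies of the plant, with distinct bandwidths of the form $2^k$, facing a common cost signal. Since $\sum_{k\in\mathbb Z}\mathcal N(2^k)\le3\mathcal E$, their *total* regret is at most $CT$, however many copies there are.

### 3.2. The Exact Constant

Define the Lyapunov operator $\mathcal F$ and a seminorm on complex matrices by

$$\mathcal FY:=-(F_0^{\mathsf T}Y+YF_0),\qquad \|Y\|_0^2:=\operatorname{tr}(Y^{\mathsf H}S_0YX_0).$$

The spectrum of $\mathcal F$ lies in the open right half-plane, so $\mathcal F$ has a principal square root. For a direction $D=(0,D_S,D_Q)$, put $\mathcal LD:=D_Q-P_0D_SP_0$ and

$$\mathcal B(D):=\pi\int_W^\infty\big\|e^{-s\mathcal F}\mathcal F^{-1/2}\mathcal LD\big\|_0^2\,ds. \tag{13}$$

This is positive whenever $\|\mathcal LD\|_0>0$, since $\mathcal LD$ lies in the span of the matrices inside the seminorm.

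**Theorem 2.** *Let Assumption 2 hold.*

*(a) Put $\epsilon:=\sup_t\|\Delta(t)\|$ and $\Theta^{rev}(t):=\Theta(T-t)$. The policy (11) satisfies*

$$\tfrac12\big[\mathrm{Area}_T(\Theta)+\mathrm{Area}_T(\Theta^{rev})\big]\le\int_0^T\mathcal B(\Delta(t))\,dt+C\epsilon\,\mathcal E. \tag{14}$$

*If the fluctuation is held fixed and both ends of the horizon recede from it, the lower limit of the left side is at least $\int\mathcal B(\Delta)\,dt-C\epsilon\mathcal E$. If $\Delta(t)=\theta(t)D$ with $\theta$ scalar, both statements hold for $\mathrm{Area}_T(\Theta)$ itself.*

*(b) Suppose that $\mathcal B(D)>0$ and $\Theta_0\pm\epsilon_0D\in\mathcal C$ for some $\epsilon_0>0$. For every $T$, every $\eta>0$ and every policy, there is a nonzero $\theta$ with $|\theta|\le\epsilon_0$ such that the signal $\Theta_0+\theta D$ gives*

$$\mathrm{Area}_T\ge(1-\eta)\,\mathcal B(D)\int_0^T\theta(t)^2dt. \tag{15}$$

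*(c) In the setting of (b), there are $c_1,T_1>0$, independent of $\omega$ and $T$, with the following property. Whenever $\omega T\ge T_1$, every policy has $\mathrm{Regret}_T(\omega)\ge c_1T$ on some signal of this form.*

*Parts (b) and (c) cover nonlinear and randomized policies that know $T$, $D$ and $\mathcal C$.*

*Proof.* See Appendix B.

**Remark 3.** Part (a) is the conservation law. To leading order, reshaping $\theta$ at fixed energy moves regret between bandwidths without changing its total. Part (b) shows that no policy can guarantee a smaller total. Part (c) shows that Theorem 1 cannot be obtained by integrating worst-case bounds over $\omega$, since that integral diverges.

### 3.3. Regret Analysis for Time-varying Dynamics

When $A$ and $B$ vary, a fixed stabilizing gain may not exist. We therefore apply $u=\hat K(t)x$ directly. We consider the disturbance-free case. Let $\rho(t_0,\omega)$ be the largest ratio, over nonzero states $x(t_0)$, of the cost of this policy on $[t_0,T]$ to the optimal cost. The forecast uses the data from before $t_0$ as well.

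**Theorem 3.** *Under Assumption 1 with $\Sigma=0$, the policy $u=\hat K(t)x$ satisfies*

$$\int_0^\infty\!\!\int_0^T\min\{1,\rho(t_0,\omega)-1\}\,dt_0\,\frac{d\omega}{\omega}\le Ce^{-4\alpha W}\mathcal E.$$

*Moreover, outside a set of bandwidths of logarithmic measure at most $Ce^{-4\alpha W}\mathcal E/T$, every initial state satisfies*

$$\|x(T)\|\le Ce^{-\alpha\omega T/2}\|x(0)\|.$$

*Proof.* See Appendix C.

Section 4.2 shows that exceptional bandwidths are unavoidable.

### 3.4. Regret Analysis for Nonlinear Dynamics with Input Constraints

Let $x$ lie on the $n$-dimensional torus, let $w$ be a standard Brownian motion, and let $\mathcal U\subset\mathbb R^m$ be a compact convex set containing $0$. For smooth $f$, $g$ and $\phi$, consider

$$dx=\omega\big(f(x)+g(x)u\big)dt+\sqrt\omega\,dw,\quad u\in\mathcal U,\qquad J_T=\mathbb E\int_0^T\big(\theta(t)^{\mathsf T}\phi(x)+\|u\|^2\big)dt. \tag{16}$$

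The vector signal $\theta$ is bounded and measurable, and zero outside $[0,T]$. The state cost need not be convex. Define

$$H(x,p):=\min_{u\in\mathcal U}\big\{\|u\|^2+p^{\mathsf T}(f(x)+g(x)u)\big\},$$

with minimizer $\kappa(x,p)$. For a bounded signal $\vartheta$ that vanishes after some time, let $V_\vartheta$ be the solution of

$$\omega^{-1}\partial_tV+\tfrac12\operatorname{tr}\nabla^2V+H(x,\nabla V)+\vartheta(t)^{\mathsf T}\phi(x)=0 \tag{17}$$

that vanishes after that time. For a general bounded signal, define $\nabla V_\vartheta$ as the limit over its truncations. Appendix D shows that the limit exists.

**Theorem 4.** *Let $\theta(\cdot\mid\tau)$ be the arcsine forecast of $\theta$. The policy $u=\kappa\big(x,\nabla V_{\theta(\cdot\mid\tau)}(t,x)\big)$ satisfies (12), with $\Delta=\theta$ in (7). Here $C$ and $\alpha>0$ depend only on $f$, $g$, $\mathcal U$ and $\phi$, and not on any bound on $\theta$.*

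*Proof.* See Appendix D.

## 4. Examples

### 4.1. Scalar Plants

Let $n=m=1$ and $W=0$, so that $\mathcal F$ is the number $a=-2F_0$. Let $\Delta=\theta D$ with $\|\mathcal LD\|_0>0$. To leading order, a linear forecast produces an error in $P$ equal to $a^{-1}\mathcal LD$ times a filtered version of $\theta$. The table gives this filter $e(z)$, in plant time, and the resulting area coefficient.

| Forecast | $e(z)$ | $\int_0^\infty\lvert e(iy)\rvert^2\,dy/y$ |
|---|---|---|
| Last value, as in Chen et al. (2023) | $z/(a-z)$ | $\infty$ |
| Nominal value (a fixed terminal cost) | $a/(a-z)$ | $\infty$ |
| Exponential average with rate $b$ | $\dfrac{(a+b)z}{(a-z)(b+z)}$ | $\dfrac{a+b}{a-b}\log\dfrac ab\ge2$ |
| Arcsine forecast | $\sqrt{az}/(a-z)$ | $\pi/2$ |

The two divergences also occur for the true regret. Take $\theta(t)=\epsilon\sin t$ on $[0,T]$ with $T\ge\pi$. Lemma 4 below applies to both forecasts, with an error $O(\epsilon^3T)$ uniformly in $\omega$. The linearized error in $P$ tends to $-\theta(t)\mathcal LD/a$ as $\omega\to0$ for the first forecast, and to $\theta(t)\mathcal LD/a$ as $\omega\to\infty$ for the second. For small $\epsilon$, the regret therefore stays bounded away from zero over infinitely many octaves.

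### 4.2. A Switched Actuator

Let $W=0$, $\Sigma=0$, $Q=I$, $R=1$, and

$$A=\begin{pmatrix}3&1\\-1&3\end{pmatrix},\qquad B(t)\in\left\{\begin{pmatrix}1\\0\end{pmatrix},\begin{pmatrix}0\\1\end{pmatrix}\right\}.$$

Take $\mathcal C=\{(A,\operatorname{diag}(s,1-s),I):0\le s\le1\}$. For $\omega=1$ and any signal in $\mathcal C$, the controllability Gramian over an interval of length $\pi$ is at least $e^{-6\pi}\int_0^\pi\min\{\cos^2r,\sin^2r\}\,dr$ times the identity. A controller that knows the future can thus reach the origin at bounded cost, and Assumption 1 holds.

At any given bandwidth, every deterministic causal policy can be destabilized. Start from $x(0)=(1,1)^{\mathsf T}$. Call the actuated coordinate $z$ and the other one $y$, and move the actuator whenever $|z|=2|y|$. Between switches, $\frac{d}{dt}|y|\ge\omega|y|$. Each switch doubles $|y|$, so switches cannot accumulate along a continuous trajectory. The resulting signal gives $\|x(T)\|\ge e^{\omega T}$.

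Nevertheless, Theorem 3 applies to every switching signal. The state decays exponentially at all bandwidths outside a set whose logarithmic measure is bounded by an absolute constant.

## 5. Conclusions and Future Work

The regret that one cost signal can cause, summed over all time scales, is limited by its energy. For small fluctuations the best constant is (13), and the arcsine forecast attains it for every plant and preview length.

Several questions remain. We do not know the best constant for large fluctuations. Our analysis is in continuous time, and a sampled-data version would have to treat bandwidths near the sampling rate separately. Theorem 4 uses nondegenerate noise and a compact state space, and it would be useful to remove either condition.

## Appendix A. Proof of Theorem 1

Replacing $(\Theta(t),T,\omega)$ by $(\Theta(t/\lambda),\lambda T,\omega/\lambda)$ multiplies the regret, $\mathcal E$ and $\mathcal N$ by $\lambda$, and preserves $d\omega/\omega$. We call this *rescaling*. It allows us to take $\omega=1$, and hence $\tau=t+W$, in all the lemmas.

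We measure the forecast error after integrating it in time. Define

$$Z_s(\tau):=\int_0^s\big[\Theta(\tau+r)-\Theta(\tau+r\mid\tau)\big]dr,\qquad \beta(\tau):=\int_0^\infty s^{-1/2}e^{-\alpha s}\|Z_s(\tau)\|\,ds.$$

**Lemma 1.** *For the arcsine forecast, $\int_{\mathbb R}\beta(\tau)^2d\tau\le C\mathcal N(1)$, where $C$ depends only on $\alpha$.*

*Proof.* Let $U=\tan^2\varphi$ with $\varphi$ uniform on $(0,\pi/2)$. The forecast preserves constants, so $Z_s$ is obtained from $\Delta$ by the Fourier multiplier $s\,\zeta(s\nu)$, where

$$\zeta(y):=\int_0^1\big(e^{iry}-\mathbb Ee^{-iryU}\big)dr.$$

Since $\mathbb P(U>x)\le x^{-1/2}$, we have $\mathbb E\min\{1,aU\}\le2\sqrt a$ for $a\ge0$. Also, $1/U$ has the same law as $U$. Therefore

$$|\zeta(y)|\le|y|+\mathbb E\min\{2,|y|U\}\le4|y|^{1/2}\qquad(|y|\le1),$$

$$|\zeta(y)|\le\frac2{|y|}+\mathbb E\min\Big\{1,\frac2{|y|U}\Big\}\le5|y|^{-1/2}\qquad(|y|\ge1).$$

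It follows that $|\zeta(s\nu)|^2\le25(s+s^{-1})\min\{|\nu|,|\nu|^{-1}\}$. The Cauchy–Schwarz inequality and Plancherel's theorem now give

$$\int_{\mathbb R}\beta^2d\tau\le C\,\mathcal N(1)\int_0^\infty s^{-1/2}e^{-\alpha s}\,s^2(s+s^{-1})\,ds.\qquad\blacksquare$$

The next lemma shows that the Riccati solution responds only to this integrated error.

**Lemma 2.** *Let Assumption 1 hold. For a $\mathcal C$-valued signal $\Xi$, let $P=P_\Xi$, and let $\Phi$ be the transition matrix of $F=A-SP$. Then*

$$cI\preceq P\preceq MI,\qquad \|\Phi(s,t)\|\le Ce^{-\alpha(s-t)}\quad(s\ge t). \tag{A.1}$$

*For a second such signal, denoted by primes,*

$$P(t)-P'(t)=\int_t^\infty\Gamma(s,t)\big[\Xi(s)-\Xi'(s)\big]ds, \tag{A.2}$$

*where, with $P$ and $P'$ evaluated at time $s$,*

$$\Gamma(s,t)D:=\Phi(s,t)^{\mathsf T}\big(D_A^{\mathsf T}P'+PD_A-PD_SP'+D_Q\big)\Phi'(s,t).$$

*Consequently, for any $\mathcal C$-valued forecast and all $r\le\tau$,*

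$$\|P^*(r)-P(r\mid\tau)\|\le Ce^{-2\alpha(\tau-r)}\beta(\tau). \tag{A.3}$$

*Proof.* Assumption 1 and (5) bound $\|\dot P\|$, and give a bound $\|F\|\le\bar f$. Along $\dot x=Fx$,

$$\frac d{dt}x^{\mathsf T}Px=-x^{\mathsf T}(Q+PSP)x\le-q\|x\|^2\le-2\alpha\,x^{\mathsf T}Px.$$

Integrate the first inequality and use $\|x(s)\|\ge e^{-\bar f(s-t)}\|x(t)\|$ to obtain $P\succeq qI/(2\bar f)$. The second inequality then gives (A.1).

Put $D=\Xi-\Xi'$. Subtracting the two Riccati equations gives

$$-\frac d{dt}(P-P')=F^{\mathsf T}(P-P')+(P-P')F'+D_A^{\mathsf T}P'+PD_A-PD_SP'+D_Q.$$

Variation of constants and (A.1) yield (A.2). Since $F$, $F'$, $\dot P$ and $\dot P'$ are bounded,

$$\|\Gamma(s,t)\|+\|\partial_s\Gamma(s,t)\|\le Ce^{-2\alpha(s-t)}.$$

Now take $\Xi=\Theta$ and $\Xi'=\Theta(\cdot\mid\tau)$, which agree up to time $\tau$. Integration by parts gives

$$P^*(r)-P(r\mid\tau)=-\int_0^\infty\partial_s\Gamma(\tau+s,r)\,Z_s(\tau)\,ds. \tag{A.4}$$

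The boundary terms vanish because $\|Z_s\|\le Cs$. Since $e^{-2\alpha s}\le Cs^{-1/2}e^{-\alpha s}$, this proves (A.3). $\blacksquare$

**Lemma 3.** *Under Assumption 2, put $b(t):=e^{-2\alpha W}\beta(t+W)$. For any $\mathcal C$-valued forecast, the policy (11) satisfies*

$$\int_0^T\mathbb E\|\hat x-x\|^2dt\le C\int_0^Tb(t)^2dt.$$

*Proof.* Let $x^*$ be the optimal state trajectory. By (A.1), $x^*$ and $\hat x$ have bounded second moments. Let $\hat\Phi$ be the transition matrix of (10). Then

$$\hat x(t)-x^*(t)=\int_0^t\hat\Phi(t,r)S(r)\big[P^*(r)-P(r\mid\tau)\big]x^*(r)\,dr.$$

By (A.1) and (A.3), $\mathbb E\|\hat x(t)-x^*(t)\|^2\le Cb(t)^2$ and $\|\hat K(t)-K^*(t)\|\le Cb(t)$. Moreover,

$$\frac d{dt}(x-x^*)=F_0(x-x^*)+B\big[(\hat K-K_0)\hat x-(K^*-K_0)x^*\big].$$

The bracket has second moment at most $Cb(t)^2$. Since $F_0$ is stable, Young's convolution inequality gives $\int_0^T\mathbb E\|x-x^*\|^2dt\le C\int_0^Tb^2dt$. The triangle inequality completes the proof. $\blacksquare$

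**Proof of Theorem 1.** From (11),

$$u-K^*x=(\hat K-K^*)\hat x+(K^*-K_0)(\hat x-x). \tag{A.5}$$

Substitute this into (6). By (A.3) and Lemma 3, the regret is at most $C\int_0^Tb^2dt$. By Lemma 1, this is at most $Ce^{-4\alpha W}\mathcal N(1)$. Rescaling gives the bound for every $\omega$, and (8) gives the bound on the area. $\blacksquare$

## Appendix B. Proof of Theorem 2

We first linearize the regret. The remainder must be controlled by $\beta$, so that it can be integrated over all bandwidths. Define

$$E_0(t):=e^{-W\mathcal F}\int_0^\infty e^{-s\mathcal F}\mathcal L\big[\Theta(\tau+s)-\Theta(\tau+s\mid\tau)\big]ds.$$

**Lemma 4.** *Let Assumption 2 hold. Suppose that the signal and all its forecasts lie in $\mathcal C$ and within $\epsilon$ of $\Theta_0$. Then the policy (11) satisfies*

$$\Big|\mathrm{Regret}_T(1)-\int_0^T\|E_0(t)\|_0^2\,dt\Big|\le C\epsilon\int_0^T\beta(t+W)^2dt.$$

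*Proof.* Consider any $\mathcal C$-valued signal within $\epsilon$ of $\Theta_0$. Comparing it with $\Theta_0$ in (A.2) gives $\|P-P_0\|\le C\epsilon$. Hence $\|F-F_0\|\le C\epsilon$, and (5) gives $\|\dot P\|\le C\epsilon$. By variation of constants,

$$\|\Phi(s,t)-e^{F_0(s-t)}\|\le C\epsilon(s-t)e^{-\alpha(s-t)}.$$

Put $\Gamma_0(s,t):=e^{-(s-t)\mathcal F}\mathcal L$. For any two such signals, on directions with $D_A=0$, the product rule gives

$$\|\Gamma-\Gamma_0\|+\|\partial_s\Gamma-\partial_s\Gamma_0\|\le C\epsilon(1+s-t)e^{-2\alpha(s-t)}. \tag{B.1}$$

Let $E(t):=P^*(t)-P(t\mid\tau)$. Formula (A.4) with $\Gamma_0$ in place of $\Gamma$ represents $E_0(t)$. Therefore

$$\|E(t)\|+\|E_0(t)\|\le C\beta(\tau),\qquad \|E(t)-E_0(t)\|\le C\epsilon\beta(\tau).$$

Let $x^0$ be the trajectory under the feedback $K_0$, which has constant covariance $X_0$. Variation of constants gives

$$\mathbb E\|\hat x(t)-x^0(t)\|^2+\mathbb E\|x^*(t)-x^0(t)\|^2\le C\epsilon^2. \tag{B.2}$$

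The first term in (A.5) thus contributes

$$\operatorname{tr}\big(ESE\;\mathbb E\hat x\hat x^{\mathsf T}\big)=\|E_0(t)\|_0^2+O(\epsilon\beta(\tau)^2)$$

to the integrand of (6). In the second term, $\|K^*-K_0\|\le C\epsilon$. Here we use that $B$ has full column rank, so that $R^{-1}-R_0^{-1}=O(\epsilon)$. By Lemma 3 and the Cauchy–Schwarz inequality, the second term and the cross term together contribute $O(\epsilon\int_0^T\beta(t+W)^2dt)$. $\blacksquare$

The next lemma is the reason for choosing (9).

**Lemma 5.** *For the arcsine forecast, $E_0$, viewed as a function of $\tau$, is obtained from $\Delta$ by the Fourier multiplier*

$$G(\nu)=\sqrt{i\nu}\,(\mathcal F-i\nu)^{-1}\mathcal F^{-1/2}e^{-W\mathcal F}\mathcal L.$$

*Proof.* For $a,z>0$,

$$\int_0^\infty e^{-as}\,\mathbb Ee^{-zsU}ds=\frac2\pi\int_0^\infty\frac{dy}{(1+y^2)(a+zy^2)}=\frac1{\sqrt a(\sqrt a+\sqrt z)}.$$

By analyticity and continuity, the outer expressions agree for $\operatorname{Re}a>0$ and $\operatorname{Re}z\ge0$. For $z=i\nu$, it follows that

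$$\int_0^\infty e^{-as}\big(e^{zs}-\mathbb Ee^{-zsU}\big)ds=\frac1{a-z}-\frac1{\sqrt a(\sqrt a+\sqrt z)}=\frac{\sqrt z}{\sqrt a\,(a-z)}.$$

Both sides are analytic in $a$ on the right half-plane, so we may substitute $\mathcal F$ for $a$. $\blacksquare$

**Proof of Theorem 2(a).** By Lemmas 1 and 4 and rescaling, $\mathrm{Regret}_T(\omega)$ differs from $\int_0^T\|E_0\|_0^2dt$ by at most $C\epsilon\mathcal N(\omega)$. By (8), this error contributes at most $C\epsilon\mathcal E$ to the area. Lemma 5 gives

$$\int_0^T\|E_0\|_0^2dt\le\int_{\mathbb R}\|E_0\|_0^2dt=\int_{\mathbb R}\|G(\nu/\omega)\widetilde\Delta(\nu)\|_0^2\,d\nu. \tag{B.3}$$

Time reversal replaces $\widetilde\Delta(\nu)$ by $e^{-i\nu T}\widetilde\Delta(-\nu)$. In the last integral, this amounts to replacing $G(\nu/\omega)$ by $G(-\nu/\omega)$. For $\nu\ne0$ and any complex direction $D$, Plancherel's theorem gives

$$\int_0^\infty\sum_\pm\|G(\pm\nu/\omega)D\|_0^2\,\frac{d\omega}\omega=\int_{\mathbb R}\big\|(\mathcal F-iy)^{-1}\mathcal F^{-1/2}e^{-W\mathcal F}\mathcal LD\big\|_0^2\,dy=2\mathcal B(D).$$

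Take $D=\widetilde\Delta(\nu)$ and integrate over $\nu$. Since $\mathcal B$ is a quadratic form, $\int\mathcal B(\widetilde\Delta)\,d\nu=\int\mathcal B(\Delta)\,dt$. This proves (14).

As the ends of the horizon recede, the left side of (B.3) increases to the right side. Monotone convergence gives the lower limit. Finally, if $\Delta=\theta D$ with $\theta$ and $D$ real, the right side of (B.3) is unchanged by time reversal, because $|\widetilde\theta|$ is even. $\blacksquare$

**Proof of Theorem 2(b) and (c).** We construct a random signal that is equally hard over a wide range of bandwidths. Fix $\eta\in(0,1)$. Since $\int_0^\infty y^{-1/2}e^{-y\mathcal F}dy=\sqrt\pi\,\mathcal F^{-1/2}$, there is a $\Lambda>\max\{1,W\}$ such that

$$\int_W^\Lambda\Big\|e^{-s\mathcal F}\int_{y_1}^{y_2}y^{-1/2}e^{-y\mathcal F}\mathcal LD\,dy\Big\|_0^2ds\ge(1-\eta)\mathcal B(D) \tag{B.4}$$

whenever $0<y_1\le1/\Lambda$ and $y_2\ge\Lambda$. Choose an integer $N$ with $\log(N/\Lambda^2)\ge(1-\eta)\log N$, and let $T\ge2N/\eta$.

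Let $\sigma_0,\sigma_1,\dots$ be independent uniform signs. On $[0,T]$, put

$$\theta(t):=\delta\sum_{j\ge0}\sigma_jk(t-j),\qquad k(s):=s^{-1/2}\mathbf 1_{[1,N]}(s).$$

Every realization is nonzero, $|\theta|\le\delta N$, and

$$\mathbb E\int_0^T\theta^2dt\le\delta^2T\log N. \tag{B.5}$$

We take $\delta\le\epsilon_0/N$. The constants $C_N$ below may depend on $N$ and $D$, but not on $\delta$, $T$, $\omega$ or the policy. By (A.2) and (B.1),

$$\Big\|P^*(t)-P_0-\delta\sum_j\sigma_jY_j(t)\Big\|\le C_N\delta^2,\qquad Y_j(t):=\omega\int_t^Te^{-\omega(s-t)\mathcal F}\mathcal LD\;k(s-j)\,ds. \tag{B.6}$$

Let $\mathcal I_t$ be generated by $x(0)$, the disturbances up to time $t$, the policy's randomness, and the signs $\sigma_j$ with $j\le t+W/\omega$. Then $x(t)$, $u(t)$ and $R(t)$ are $\mathcal I_t$-measurable. Put $P^\circ(t):=P^*(t)-\mathbb E[P^*(t)\mid\mathcal I_t]$.

Write $\|\cdot\|_{L^2}$ for the norm in $L^2(dt\times\mathbb P)$ over $[0,T]$, and $\mathcal R$ for the regret averaged over the signs. Subtracting the conditional expectation in (6) gives

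$$\sqrt{\mathcal R}\ge\|R^{-1/2}B^{\mathsf T}P^\circ x\|_{L^2}.$$

The difference $x-x^*$ is the response of the optimal closed loop to the input $u-K^*x$. Hence (A.1), (6) and (B.2) give

$$\|x-x^0\|_{L^2}\le C\sqrt{\mathcal R}+C_N\delta\sqrt T.$$

We now replace $x$ by $x^0$, $R$ by $R_0$, and $P^\circ$ by its linear part from (B.6). Since $\|P^\circ\|\le C_N\delta$ and $x^0$ is independent of the signs, we obtain

$$(1+C_N\delta)\sqrt{\mathcal R}\ge\delta\sqrt{I(\omega)}-C_N\delta^2\sqrt T,\qquad I(\omega):=\int_0^T\sum_{j>t+W/\omega}\|Y_j(t)\|_0^2\,dt. \tag{B.7}$$

Let $\omega\in[\Lambda/N,1/\Lambda]$. For $t<j\le T-N$,

$$Y_j(t)=\sqrt\omega\,e^{-\omega(j-t)\mathcal F}\int_\omega^{\omega N}y^{-1/2}e^{-y\mathcal F}\mathcal LD\,dy.$$

Substitute $s=\omega(j-t)$. By (B.4), each integer $j\in[N,T-N]$ contributes at least $(1-\eta)\mathcal B(D)$ to $I(\omega)$. There are at least $T-2N\ge(1-\eta)T$ such integers. We can therefore fix $\delta$, independently of $T$, $\omega$ and the policy, so that (B.7) gives

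$$\mathcal R\ge(1-\eta)^3\delta^2\mathcal B(D)\,T\qquad\text{for all }\omega\in[\Lambda/N,1/\Lambda]. \tag{B.8}$$

Taking $\omega=1/\Lambda$ and rescaling proves (c).

For (b), integrate (B.8) against $d\omega/\omega$ and use (B.5):

$$\mathbb E\,\mathrm{Area}_T\ge(1-\eta)^4\,\mathcal B(D)\;\mathbb E\int_0^T\theta^2dt.$$

Some choice of signs satisfies the same inequality without expectations. Rescaling removes the restriction on $T$, and $\eta$ was arbitrary. $\blacksquare$

## Appendix C. Proof of Theorem 3

Take $\omega=1$. Put $E(t):=P^*(t)-P(t\mid\tau)$ and $v(t):=x^{\mathsf T}P^*x$. By Lemma 2,

$$\|R^{1/2}(u-K^*x)\|^2=x^{\mathsf T}ESEx\le\psi(t)v(t),\qquad \psi(t):=Ce^{-4\alpha W}\beta(t+W)^2.$$

Completing the square gives

$$\dot v=-x^{\mathsf T}Qx-u^{\mathsf T}Ru+x^{\mathsf T}ESEx\le(\psi-2\alpha)v. \tag{C.1}$$

Call $t_0$ *regular* if $\int_{t_0}^{t_0+s}\psi\,dt\le\alpha s$ for all $s>0$. For regular $t_0$, (C.1) gives $v(t_0+s)\le e^{-\alpha s}v(t_0)$. The optimal cost from time $t_0$ is $v(t_0)$, so (6) yields

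$$\rho(t_0,1)-1\le\int_0^\infty e^{-\alpha s}\psi(t_0+s)\,ds.$$

By the Hardy–Littlewood maximal inequality, the times that are not regular have Lebesgue measure at most $C\alpha^{-1}\int_{\mathbb R}\psi\,dt$. Therefore, by Lemma 1,

$$\int_0^T\min\{1,\rho(t_0,1)-1\}\,dt_0\le C\int_{\mathbb R}\psi\,dt\le Ce^{-4\alpha W}\mathcal N(1).$$

Rescaling and (8) prove the first claim.

Integrating (C.1) and rescaling also gives

$$v(T)\le v(0)\exp\Big(\omega\big[Ce^{-4\alpha W}\mathcal N(\omega)-2\alpha T\big]\Big).$$

By (A.1), the claimed decay holds unless $Ce^{-4\alpha W}\mathcal N(\omega)>\alpha T$. By (8) and Markov's inequality, these bandwidths have logarithmic measure at most $Ce^{-4\alpha W}\mathcal E/T$. $\blacksquare$

## Appendix D. Proof of Theorem 4

Take $\omega=1$. The minimizer $\kappa(x,p)$ is the projection of $-g(x)^{\mathsf T}p/2$ onto $\mathcal U$, so it is Lipschitz in $p$. Also, $\nabla_pH=f+g\kappa$ is bounded by a constant $\bar a$.

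The function $V_\vartheta+\big(\int_0^t\vartheta\big)^{\mathsf T}\phi$ satisfies a semilinear heat equation whose nonlinearity is locally Lipschitz, and globally Lipschitz in the gradient. Such an equation has a unique $C^{1,2}$ solution for smooth terminal data (Ladyzhenskaya et al., 1968). Thus $V_\vartheta$ is well defined, and Itô's formula applies to it. The closed loop has bounded measurable drift and additive nondegenerate noise, so it has a unique strong solution (Veretennikov, 1981).

**Lemma 6.** *Let $\mathcal T_{t,s}$ be the transition operators of $\mathcal A_s=\frac12\operatorname{tr}\nabla^2+a(s,x)^{\mathsf T}\nabla$ on the torus, where $\|a\|\le\bar a$. There are $C,\alpha>0$, depending only on $n$ and $\bar a$, such that*

$$\|\nabla\mathcal T_{t,s}h\|_\infty\le C(s-t)^{-1/2}e^{-2\alpha(s-t)}\|h\|_\infty.$$

*Proof.* The heat semigroup satisfies this bound without the exponential factor. For $s-t\le1$, Duhamel's formula and the singular Gronwall inequality transfer it to $\mathcal T_{t,s}$.

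The transition density over one time unit is bounded below by a positive constant depending only on $n$ and $\bar a$ (Aronson, 1968). Hence each time unit contracts the oscillation of a function by a fixed factor. For $s-t>1$, write $\mathcal T_{t,s}=\mathcal T_{t,t+1}\mathcal T_{t+1,s}$. Subtract a constant from $\mathcal T_{t+1,s}h$ and apply the short-time bound. Decreasing $\alpha$ absorbs the factor $(s-t)^{1/2}$. $\blacksquare$

**Proof of Theorem 4.** Let $\vartheta$ and $\vartheta'$ be bounded signals that eventually vanish. Fix $t$, and put $z(s):=\int_t^s(\vartheta-\vartheta')$. We can write

$$H(x,\nabla V_\vartheta)-H(x,\nabla V_{\vartheta'})=a(s,x)^{\mathsf T}\nabla(V_\vartheta-V_{\vartheta'}),\qquad\|a\|\le\bar a.$$

By (17), the function $y:=V_\vartheta-V_{\vartheta'}+z^{\mathsf T}\phi$ satisfies $\partial_sy+\mathcal A_sy=\mathcal A_s(z^{\mathsf T}\phi)$. Thus

$$y(t)=\mathcal T_{t,T'}\,y(T')-\int_t^{T'}\mathcal T_{t,s}\,\mathcal A_s\big(z(s)^{\mathsf T}\phi\big)\,ds.$$

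Take gradients and let $T'\to\infty$. Since $y(T')$ stays bounded and $z(t)=0$, Lemma 6 gives

$$\|\nabla V_\vartheta(t)-\nabla V_{\vartheta'}(t)\|_\infty\le C\int_t^\infty(s-t)^{-1/2}e^{-2\alpha(s-t)}\|z(s)\|\,ds. \tag{D.1}$$

Applied to two truncations of one bounded signal, (D.1) shows that their gradients converge uniformly in $x$. Passing to the limit extends (D.1) to all bounded signals.

Put $p^*:=\nabla V_\theta(t,x)$ and $\hat p:=\nabla V_{\theta(\cdot\mid\tau)}(t,x)$. The two signals agree up to time $\tau=t+W$, so (D.1) gives

$$\|p^*-\hat p\|\le Ce^{-2\alpha W}\beta(t+W).$$

By Itô's formula, the regret is the expected integral over $[0,T]$ of

$$\|u\|^2+p^{*\mathsf T}(f+gu)-H(x,p^*).$$

Since $u=\kappa(x,\hat p)$ is optimal for $\hat p$, this expression is at most

$$(p^*-\hat p)^{\mathsf T}g\big(\kappa(x,\hat p)-\kappa(x,p^*)\big)\le C\|p^*-\hat p\|^2.$$

Lemma 1 now gives $\mathrm{Regret}_T(1)\le Ce^{-4\alpha W}\mathcal N(1)$. None of the constants depends on the size of $\theta$. Rescaling and (8) complete the proof. $\blacksquare$
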